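# SPARSE REPRESENTATIONS: THE LENGTH OF THE ℓ1–ℓ1 PATH IN AN ORTHONORMAL BASIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an orthonormal basis of dimension $n$, the $\ell_2-\ell_1$ criterion amounts to soft thresholding and its path has at most $n$ segments. We ask what becomes of this count for Fuchs's $\ell_1-\ell_1$ criterion, when the basis is fixed and only the signal varies. For the Haar basis, the trade-off curve has at most $30n^3$ segments. For every compactly supported orthonormal wavelet whose cascade converges uniformly to a continuous function, and every large enough depth $J$, some signals give at least $2^{cn2^{-J/3}}$ segments. For the Walsh basis, the worst case is $2^{\Theta(n)}$, and if $k$ is a large power of two, $2^{ck}$ segments occur for noiseless $k$-sparse signals that satisfy the recovery condition. The lower bounds apply to every algorithm that follows the path exactly.

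## 1. INTRODUCTION

A sparse representation of a signal $b\in\mathbb R^n$ is an approximation $Ax$ that uses few columns, or atoms, of a matrix $A$. It is commonly obtained from

$$\min_x\ \tfrac12\|Ax-b\|_2^2+\lambda\|x\|_1, \tag{1}$$

whose optimum can be followed, one linear segment at a time, as $\lambda$ decreases [2, 3]. Fuchs [1] studied instead

$$\min_x\ \|x\|_1\quad\text{s.t.}\quad\|Ax-b\|_1\le\rho. \tag{2}$$

Let $b=Ax_o$. Write $\bar x_o$ for the nonzero part of $x_o$, $\bar A_o$ for the associated columns, assumed independent, and $\bar{\bar A}_o$ for the other columns. His condition for recovering the signs of $x_o$ at small $\rho$ is that

$$\|\bar{\bar A}_o^T\delta\|_\infty<1\quad\text{for some}\quad\delta\in\arg\min\{\|\delta\|_\infty:\ \bar A_o^T\delta=\operatorname{sign}(\bar x_o)\}. \tag{3}$$

He also gave a path-following algorithm for (2), presented as fast when the optimum is sparse, and tried the criterion in image denoising and coding. He did not estimate the number of steps.

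The first case to examine is that of an orthonormal $A$. Criterion (1) then thresholds $A^Tb$, and takes at most $k$ steps if $x_o$ has $k$ nonzero entries. The residual norm in (2), however, is not invariant under rotations. How long can the path of (2) be in the classical orthonormal bases?

The answer depends on the basis. Below, $n$ is a power of two and $J\le\log_2n$ is the depth of the wavelet decomposition. "Continuous wavelet" is defined in Section 3.1 and covers the Daubechies wavelets other than Haar. The constants $c>0$ and $J_0$ depend on the wavelet.

| Basis | Largest number of segments |
|---|---|
| Haar, any depth | at most $30n^3$ |
| Continuous wavelet, fixed depth $J\ge J_0$ | $2^{\Theta(n)}$ |
| Continuous wavelet, any depth $J\ge J_0$ | at least $2^{cn^{2/3}}$ |
| Walsh | $2^{\Theta(n)}$ |

In the Walsh basis the path can be exponentially long in the sparsity, even though the coherence is zero, (3) holds and no wrong atom is ever selected. The earlier exponential examples that we know of design the matrix along with the signal, see Section 4.4.

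## 2. THE CRITERION

### 2.1 Preliminary remarks

Let $A$ be invertible and let $E_b(\rho)$ be the optimal value of (2). This trade-off curve is convex and piecewise linear. We denote by $S(A,b)$ its number of linear segments on $[0,\|b\|_1]$. Multiplying $A$ by a scalar does not change this number.

During one step of the algorithm in [1], the optimum is affine in $\rho$ and keeps its signs, so $E_b$ is affine. This algorithm, like any exact path-following method, thus needs at least $S(A,b)$ steps to reach $\rho=0$.

By linear programming duality, for $\beta>0$,

$$\Gamma_b(\beta):=\min_x\ \|Ax-b\|_1+\beta\|x\|_1=\max_{d\in P(\beta)}b^Td,$$

where

$$P(\beta)=\{d:\ \|d\|_\infty\le1,\ \|A^Td\|_\infty\le\beta\}.$$

One also has $\Gamma_b(\beta)=\min_\rho\,(\rho+\beta E_b(\rho))$. Hence $\Gamma_b$ has a kink at $\beta$ exactly when $E_b$ has a segment of slope $-1/\beta$, and $S(A,b)$ is the number of kinks of $\Gamma_b$.

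Each kink is the image of a vertex of $\{(d,\beta):d\in P(\beta)\}$, a polyhedron defined by $4n$ inequalities. Therefore

$$S(A,b)\le\binom{4n}{n+1}<16^n. \tag{4}$$

A kink lies strictly above every short chord around it, and $\Gamma_b(\beta)$ is continuous in $b$. Small perturbations of $b$ thus cannot decrease $S(A,b)$, and all our lower bounds hold on open sets of signals.

### 2.2 Some specific notations

A *pin* turns one inequality of $P(\beta)$ into an equality. It reads $d_i=\pm1$ for a sample $i$, or $a^Td=\pm\beta$ for an atom $a$, with a prescribed sign. Given a set of pins, $P_0(\beta)$ is the set of points of $P(\beta)$ that satisfy them.

To maximize $(v_1,\dots,v_K)$ *lexicographically* is to maximize $v_1$, then $v_2$ among the maximizers of $v_1$, and so on.

### 2.3 A condition for long paths

**Lemma 1.** Fix a set of pins and affine forms $v_1,\dots,v_K,\eta_1,\dots,\eta_L$ of $d$. Assume that for each $s\in\{\pm1\}^L$ there is a $\beta_s>0$ such that $P_0(\beta_s)$ is nonempty and

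$$\operatorname{sign}\eta_l(d)=s_l,\qquad1\le l\le L,$$

at every lexicographic maximizer $d$ of $(v_1,\dots,v_K)$ on $P_0(\beta_s)$. Then $S(A,b)\ge2^L/(L+1)-1$ for some $b$. ⋄

**Proof:** Let $v_0(d)$ be the sum of the pinned forms $d_i$ and $a^Td$, each multiplied by its prescribed sign. Its set of maximizers on $P(\beta_s)$ is $P_0(\beta_s)$.

Let $b$ be the gradient of $\sum_{k=0}^K\epsilon^kv_k$. The polytopes $P(\beta_s)$ have finitely many vertices. For small $\epsilon>0$, every vertex that maximizes $b^Td$ is thus a lexicographic maximizer of $(v_0,\dots,v_K)$. This persists under small perturbations of $b$, so we may also assume that the maximizer $d_s$ is unique for each $s$.

If $\Gamma_b$ is affine on $[\beta_s,\beta_{s'}]$, the linear interpolation of $d_s$ and $d_{s'}$ is feasible and optimal on this interval. By uniqueness, it passes through $d_{s''}$ for each intermediate $\beta_{s''}$. Along a line, each $\eta_l$ changes sign at most once. A linear piece of $\Gamma_b$ therefore contains at most $L+1$ of the $2^L$ numbers $\beta_s$. ⋄

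## 3. WAVELET BASES

### 3.1 Introduction

Let $h_0,\dots,h_r$ be an orthonormal wavelet filter with $h_0h_r\ne0$, so that $r$ is odd, and put $g_l=(-1)^lh_{r-l}$. Starting from the unit impulse $\phi_0$, define

$$\phi_j[i]=\sum_lh_l\,\phi_{j-1}[i-2^{j-1}l],\qquad\psi_j[i]=\sum_lg_l\,\phi_{j-1}[i-2^{j-1}l].$$

These sequences vanish outside $[0,r2^j)$. The basis of depth $J$ consists of the translates of $\psi_j$ by multiples of $2^j$, for $1\le j\le J$, and of the translates of $\phi_J$ by multiples of $2^J$. All are periodized modulo $n=2^q\ge2^J$.

We call the wavelet *continuous* if its cascade converges uniformly, that is, if

$$\sup_i\,\big|2^{j/2}\phi_j[i]-\phi(2^{-j}i)\big|\to0$$

for a continuous function $\phi\ne0$. This holds for the Daubechies filters with at least four taps [4, Section 6.5 and Chapter 7]. The same convergence then holds for $\psi_j$, with

$$\phi(\xi)=\sqrt2\sum_lh_l\,\phi(2\xi-l),\qquad\psi(\xi)=\sqrt2\sum_lg_l\,\phi(2\xi-l), \tag{5}$$

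and the integer translates of $\psi$ are orthonormal.

### 3.2 The Haar basis

**Theorem 1.** For the Haar basis of depth $J$ and every $b$, one has $S(A,b)\le30\cdot8^J\le30n^3$. ⋄

**Proof:** We show that all kinks lie in a fixed set of this size. Put $N=2^J$.

Let $\beta$ be a kink. There is a segment of minimizers of $\|Ax-b\|_1+\beta\|x\|_1$ along which $\|x\|_1$ is not constant. By shortening it, we may assume that $\tau=\operatorname{sign}(x)$ and $\sigma=\operatorname{sign}(Ax-b)$ are constant on it.

Let $Y$ be the space of pairs $(y,Ay)$ whose support lies in that of $(\tau,\sigma)$. The objective is differentiable in these directions, so optimality gives

$$\sigma^TAy+\beta\,\tau^Ty=0\quad\text{on }Y. \tag{6}$$

The direction of the segment belongs to $Y$ and has $\tau^Ty\ne0$. A subspace is spanned by its nonzero vectors of minimal support, so one such vector $(y,Ay)$ has $\tau^Ty\ne0$.

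We now describe $w=Ay$. Choose a dyadic block of length $N$ on which $w\ne0$. For each dyadic interval $I$ of this block on which $w$ has nonzero mean, define a signal $p_I$ recursively:

- If $I$ is a single sample, $p_I$ is its indicator.
- If $w$ has the same mean on the two halves $I',I''$, put $p_I=p_{I'}+p_{I''}$.
- Otherwise put $p_I=2p_{I'}$, where $I'$ is a half on which $w$ has nonzero mean.

By induction, $p_I$ is nonnegative, is supported in $I$, has mean one on $I$, and has integer means on all dyadic subintervals. Its samples, and its wavelet coefficients on subintervals of $I$, vanish wherever those of $w$ do.

If $w$ has nonzero mean on the whole block, let $p$ be the signal attached to the block. Otherwise take a maximal interval $I$ of the block with a nonzero wavelet coefficient. The means of $w$ on its halves are opposite and nonzero, and we put $p=p_{I'}-p_{I''}$. In both cases the support of $(A^Tp,p)$ lies in that of $(y,w)$. By minimality, $w$ is a multiple of $p$.

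The signal $p$ has integer entries and $\|p\|_1\le N$. Its coefficient on an interval of length $2^l$ is an integer multiple of $2^{l/2-1}$, and its scaling coefficient is an integer multiple of $2^{J/2}$. Moreover,

$$\|A^Tp\|_1\le N\Big(\sum_{l=1}^J2^{-l/2}+2^{-J/2}\Big)\le\tfrac52N.$$

It follows from (6) that

$$\beta=\frac{2\alpha}{\alpha'+\alpha''\sqrt2}$$

for integers with $1\le\alpha\le N$ and $|\alpha'|+|\alpha''|\le5N$. At most $25N^2+5N\le30N^2$ such pairs $(\alpha',\alpha'')$ give a positive denominator. ⋄

Theorem 1 counts segments, and a degenerate segment may take several pivots. It does imply that a complete path can be computed in polynomial time for rational data over $\mathbb Q(\sqrt2)$. Indeed, the breakpoints are found by solving $O(S(A,b))$ linear programs [5], and linear interpolation between the optima at consecutive breakpoints is optimal.

### 3.3 Continuous wavelets

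**Theorem 2.** For every continuous wavelet there are constants $c>0$ and $J_0$ such that, for all $J_0\le J\le\log_2n$, the basis of depth $J$ admits a signal $b$ with

$$S(A,b)\ge2^{\,c\,n\,2^{-J/3}}. \qquad\diamond$$

Together with (4), this gives the two middle rows of the table. The idea is to pin a chain of atoms in which only neighbors overlap. Because neighbors are orthogonal, an overlap can fold an interval in two. Because the wavelet is continuous, an overlap can also stretch an interval by any factor.

**Proof:** Let $M$ bound all the numbers $2^{j/2}|\phi_j[i]|$ and $2^{j/2}|\psi_j[i]|$. All constants below depend only on the filter.

*Step 1: four abscissae.* The sequence $(\phi(k))_{k\in\mathbb Z}$ is nonzero, since otherwise (5) would make $\phi$ vanish at all dyadic points. By (5), its one-level orthonormal transform consists of the numbers $\phi(k)/\sqrt2$ and $\psi(k)/\sqrt2$. Parseval's identity gives

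$$\sum_k\psi(k)^2=\sum_k\phi(k)^2>0.$$

Hence $\psi(p)\ne0$ for an integer $p$ with $0<p<r$. Reversing the time axis if necessary, we assume $p>r/2$.

Since $h_0h_r\ne0$, (5) shows that the support of $\psi$ has endpoints $0$ and $r$. In particular, $\psi$ takes nonzero values arbitrarily close to $0$, while $\psi(0)=0$.

The product $\psi(\xi)\psi(\xi+p)$ is therefore not identically zero. Its integral vanishes by orthogonality. So it is positive at some $\xi_1\in(0,r-p)$ and negative at some $\xi_2\in(0,r-p)$.

Choose integers $m,m'$ such that

$$m\,|\psi(\xi_1+p)|>4M,\qquad m\,|\psi(\xi_2+p)|>4M,\qquad m'|\psi(p)|>(2m+3)M.$$

Then choose $\xi_3\in(0,r-p)$ so close to $0$ that

$$0<m'|\psi(\xi_3)|<M,\qquad m'|\psi(\xi_3+p)|>(2m+3)M.$$

Finally, choose $\xi_4\in(r-p,p)$ with $\psi(\xi_4)\ne0$, which is possible near $p$.

*Step 2: the chain.* Let $j\le J$ be a large level, fixed in Step 3. Let $K=2L+1$ be the largest odd integer with $(Kp+r)2^j\le n$. For $0\le k\le K$, put

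$$a_k[i]=2^{j/2}\psi_j[i+2^jpk],$$

and call $2^{-j}i+pk$ the abscissa of sample $i$ in $a_k$. Up to the factor $2^{j/2}$, the $a_k$ are atoms of $A$. Only consecutive ones overlap, because $2p>r$.

For $1\le k\le K$ we select a set $F_k$ of free samples, using their abscissae in $a_{k-1}$:

- For odd $k$, it consists of the $m'$ samples nearest to $\xi_3$.
- For even $k$, it consists of the $m$ samples nearest to $\xi_1$ and the $m$ nearest to $\xi_2$.

These samples meet only $a_{k-1}$ and $a_k$. Define

$$u_k=\sum_{i\in F_k}a_{k-1}[i]\,d_i,\qquad v_k=\sum_{i\in F_k}a_k[i]\,d_i,\qquad w_k=\sum_{i\in F_k}|a_{k-1}[i]|.$$

For $|u|\le w_k$, let $V_k(u)$ be the largest value of $v_k$ subject to $u_k=u$ and $|d_i|\le1$. This function is the upper boundary of a polygon, hence continuous. For large $j$, uniform convergence gives the following two descriptions.

*Odd $k$.* Here $w_k<M$, and the products $a_{k-1}[i]a_k[i]$ have one sign on $F_k$. Thus $V_k(w_k)$ and $V_k(-w_k)$ are opposite numbers of modulus greater than $(2m+3)M$. We put $c_k=0$.

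*Even $k$.* Here $w_k\le2mM$. The products are positive on one half of $F_k$ and negative on the other. Let $H_1,H_2>4M$ be the sums of $|a_k[i]|$ over the two halves. Then $V_k(\pm w_k)=\pm(H_1-H_2)$, and $V_k$ reaches $H_1+H_2$ at an interior point $u^*$. With $c_k=\max(H_1,H_2)$,

$$c_k-V_k(\pm w_k)>4M,\qquad c_k-V_k(u^*)<-4M. \tag{7}$$

We also put $c_0=v_0=0$.

*Step 3: the pins.* Let $\gamma=1/(4M)$ and $f=\gamma\sum_{k<K}a_k$. Then $\|f\|_\infty\le1/2$, and $a_k^Tf=\gamma2^j$ for $k<K$. We consider

$$\beta=2^{-j/2}(\gamma2^j+t),\qquad|t|\le2M.$$

For large $j$, one has $\beta\ge\gamma2^{j/2}/2$. Fix $j_0$ with $2^{j_0}\ge4r/\gamma^2$, and put $j'=j-j_0$.

For $k<K$, let $T_k$ consist of the $m''$ samples nearest to abscissa $\xi_4$ in $a_k$, where $m''$ is chosen below. They meet no other member of the chain. Let $\tilde f$ be $f$ set to zero on all $F_k$ and $T_k$.

We round $\tilde f$ on the remaining samples. A dyadic block of length $2^{j'}$ meets at most $r$ translates of $\phi_{j'}$ by multiples of $2^{j'}$. On each block, consider the vectors with entries in $[-1,1]$ that vanish on the $F_k$ and $T_k$ and have the same inner products as $\tilde f$ with these translates. Choose a vertex of this polytope.

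This yields a vector $y$ such that $y-\tilde f$ is orthogonal to every atom of level greater than $j'$, including the scaling atoms. Outside the $F_k$ and $T_k$, all entries of $y$ are $\pm1$, except at most $r$ per block. Round these exceptions to $\pm1$, and call the result $\sigma'$. For $k<K$,

$$\big|\gamma2^j-c_k-a_k^T\sigma'\big|\le\tfrac12\sum_{i\in T_k}|a_k[i]|+C_1,\qquad C_1=M(3m+m'+r^22^{j_0}).$$

Choose $m''$ with $m''|\psi(\xi_4)|>2C_1$. For large $j$, the right side is then at most $\sum_{T_k}|a_k[i]|$.

Signed sums of numbers bounded by $M$ approximate every point of their range to within $M$. We can therefore fill each $T_k$ with signs so that the resulting vector $\sigma$ satisfies

$$a_k^T\sigma=\gamma2^j-c_k-\epsilon_k,\qquad|\epsilon_k|\le M.$$

We pin $d_i=\sigma_i$ outside the sets $F_k$, and we pin the atoms $2^{-j/2}a_0,\dots,2^{-j/2}a_{K-1}$ to $+\beta$. The latter pins read

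$$u_{k+1}=c_k-v_k+t+\epsilon_k,\qquad0\le k<K. \tag{8}$$

It remains to check that the other atoms impose no constraint, whatever the free samples in $[-1,1]$. An atom of level at most $j'$ has $\ell_1$-norm at most $\sqrt{r2^{j'}}\le\gamma2^{j/2}/2\le\beta$.

For the higher levels, write

$$d=f+(y-\tilde f)+\Delta.$$

The entries of $\Delta$ are bounded by $2$, and at most $C_2$ of them are nonzero in any interval of length $2^j$. An unpinned atom of level $l$, with $j'<l\le J$, is orthogonal to the first two terms. Its inner product with $\Delta$ is at most

$$2C_2\,(r2^{l-j}+1)\,M2^{-l/2}\le C_3\,2^{J/2-j}.$$

For an atom that wraps around, this estimate is applied to the periodic extension of $\Delta$.

Take $j=\lceil J/3\rceil+j_1$, with a constant $j_1$ large enough that $C_32^{J/2-j}\le\gamma2^{j/2}/2$. For $J\ge J_0$, this level is at most $J$ and is as large as was required above. Then $P_0(\beta)$ is described exactly by the sample pins, by $|d_i|\le1$ on the $F_k$, and by (8).

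*Step 4: the count.* Run (8) with $v_k=V_k(u_k)$. This defines continuous functions $u_k(t)$, as long as the earlier ones remain in their ranges. Call an interval of values of $t$ *good at stage $k$* if $|u_l|\le w_l$ on it for all $l\le k$, and $u_k$ maps it onto $[-w_k,w_k]$.

Since $u_1=t+\epsilon_0$, there is a good interval at stage $1$. We now use $|t+\epsilon_k|\le3M$ and the intermediate value theorem.

- Let $k$ be odd. On a good interval, $u_{k+1}$ takes values beyond both ends of $[-w_{k+1},w_{k+1}]$. Some subinterval is thus good at stage $k+1$.
- Let $k$ be even. A good interval contains subintervals that $u_k$ maps onto $[-w_k,u^*]$ and onto $[u^*,w_k]$. By (7), each contains an interval that is good at stage $k+1$. On such an interval $u_k\ne u^*$, again by (7).

All $2^L$ sign patterns of $(u_2-u^*,u_4-u^*,\dots,u_{2L}-u^*)$ therefore occur at values of $t$ for which the whole recursion is defined.

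At such a value, the recursion gives a point of $P_0(\beta)$. By induction on $k$, every lexicographic maximizer of $(v_1,\dots,v_K)$ has the same $u_k$ and $v_k$ as this point. Lemma 1 applies with $\eta_l=u_{2l}-u^*$. Since $L$ is at least a constant times $n2^{-J/3}$, which is large when $J\ge J_0$, the theorem follows. ⋄

## 4. THE WALSH BASIS

### 4.1 Introduction

Let $W_n$ be the matrix with entries $(-1)^{i\cdot j}$, for $i,j\in\mathbb F_2^q$ and $n=2^q$. We write $\hat z$ for the unnormalized Walsh transform on any binary space.

**Theorem 3.** There are constants $c>0$ and $k_0$ such that, for all powers of two $n\ge k\ge k_0$, there is a vector $x_o$ with exactly $k$ nonzero entries and the following properties for $A=W_n$ and $b=Ax_o$:

1. The recovery condition (3) holds.
2. For every $\rho$, every optimum of (2) is supported in the support of $x_o$.
3. $S(A,b)\ge2^{ck}$. ⋄

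Taking $k=n$ and using (4) gives the last row of the table. All Walsh atoms overlap, so the chain of Section 3.3 is not available. We build another one, whose length is proportional to $n$.

### 4.2 Development: imposing constraints by pins

Let $G$ be a binary space with $N=Q^2$ elements. A *system* has $D$ unknown vectors $z_1,\dots,z_D\in\mathbb R^G$ and two kinds of constraints.

- Each entry is required to be $0$, to be $1$, or to be nonnegative, or it is left free.
- For each nonempty $U\subset\{1,\dots,D\}$ other than $\{1\}$, the transform of $\sum_{\nu\in U}z_\nu$ vanishes on a given, possibly empty, set $Z_U\subset G$.

All entries of $z_1$ are required to be $0$, except for one free entry. Its value $t$ is the *parameter* of the solution.

**Lemma 2.** Given $D$ and $C$, there is a power of two $R$ with the following property. Every system with $D$ unknowns admits pins for $W_{RN}$, a number $\kappa>0$ and an affine map $d\mapsto(z_1,\dots,z_D)$ such that, for $0\le t\le1$, the image of $P_0(\kappa+4t)$ consists of solutions with parameter $t$, and contains all those with $\sum_\nu\|z_\nu\|_2\le C$. ⋄

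**Proof:** Choose $f\in\{\pm1\}^G$ with $\hat f=\pm Q$ everywhere and $\hat f(0)=-Q$. A suitably signed tensor power of $(1,1,1,-1)$ will do.

Choose a binary space $V$ and $\chi\in\{\pm1\}^V$ with mean $\mu\in(0,2^{-D-1}]$, such that $|\hat\chi(\zeta)|\le\mu|V|/3$ for $\zeta\ne0$. A tensor power of $(1,1,1,1,1,1,1,-1)$ has these properties. Tensoring further with an all-ones vector, we arrange that

$$|V|\ge8(1+C),\qquad2^D\mu|V|\ge6C.$$

Put $R=2^{D+1}|V|$, $\kappa=2^D\mu|V|Q$ and $\beta=\kappa+4t$.

Split $d$ into halves $d_0,d_1$, indexed by $(i,\ell,k)\in G\times\mathbb F_2^D\times V$. We identify $\mathbb F_2^D$ with the subsets of $\{1,\dots,D\}$, and denote frequencies by $(j,U,\zeta)$. The constraint $\|W_{RN}d\|_\infty\le\beta$ reads $|\hat d_0|+|\hat d_1|\le\beta$.

Define

$$\sigma(i,\ell,k)=f(i)\,(-1)^{|\ell\cap\{1\}|}\chi(k),\qquad y(i,\ell)=\tfrac12\sum_k(d_0-\sigma)(i,\ell,k),$$

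and put $z_\nu=y(\cdot,\{\nu\})$. The transform $\hat\sigma$ vanishes for $U\ne\{1\}$. It equals $\pm\kappa$ at $(j,\{1\},0)$ and has modulus at most $\kappa/3$ elsewhere.

*Sample pins.* We pin $d_0=\sigma$ when $|\ell|\ge2$, and pin nothing when $\ell=\emptyset$. On the group of samples $(i,\{\nu\},\cdot)$, the pins depend on the requirement on $z_\nu(i)$.

- For the value $0$, pin all samples to $\sigma$.
- For the value $1$, do the same, but with one $-1$ changed to $+1$.
- For a nonnegative entry, pin only the samples with $\sigma=+1$, to $+1$.
- For a free entry, pin nothing.

These pins enforce the entry constraints.

*Atom pins.* Put $Z_\emptyset=G$. At $(j,U,0)$, for $U\ne\{1\}$ and $j\in Z_U$, we pin

$$\hat d_0+\hat d_1=\beta f(j),\qquad\hat d_0-\hat d_1=-\beta f(j).$$

This forces $\hat d_0=0$ there. At $(0,\{1\},0)$ we pin both $\hat d_0\pm\hat d_1=-\beta$.

The pins with $U=\emptyset$ give $\sum_\ell y(\cdot,\ell)=0$. Hence

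$$\hat d_0(j,U,0)=\hat\sigma(j,U,0)-4\sum_{\nu\in U}\hat z_\nu(j). \tag{9}$$

The remaining pins therefore enforce the spectral constraints and $\hat z_1(0)=t$. Every point of $P_0(\beta)$ thus gives a solution with parameter $t$.

*The converse.* Take a solution with $\sum_\nu\|z_\nu\|_2\le C$. Put $y(\cdot,\{\nu\})=z_\nu$, $y(\cdot,\emptyset)=-\sum_\nu z_\nu$, and $y=0$ elsewhere.

Each group $(i,\ell,\cdot)$ contains at least $|V|/4\ge C$ samples of each sign. We can thus realize $y$, respecting the sample pins and $|d_0|\le1$, by moving only samples of one sign in each group. Then (9) holds, and

$$\|d_0-\sigma\|_1=2\|y\|_1\le4CQ\le\tfrac23\kappa.$$

So $|\hat d_0|\le\kappa$ away from the frequencies $(j,\{1\},0)$. At these frequencies, (9) gives $|\hat d_0|\le\kappa+4t=\beta$.

Define $d_1$ by

$$\hat d_1(j,U,0)=f(j)\big(\beta-|\hat d_0(j,U,0)|\big)\quad\text{for }U\ne\{1\},$$

with $\hat d_1=0$ elsewhere. All atom constraints and atom pins are now satisfied.

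Finally, use Fourier inversion, $|\hat f|=Q$, (9) and $\sum_j|\hat z(j)|\le N\|z\|_2$. They give

$$\|d_1\|_\infty\le\frac{\beta/Q+4C}{|V|}\le2^D\mu+\frac{4+4C}{|V|}\le1.$$

Hence $d\in P_0(\beta)$. ⋄

### 4.3 The chain

A system can express each of the following relations with a bounded number of auxiliary unknowns. These are determined by the operands, and their $\ell_2$-norms are bounded by a constant times those of the operands.

- **Sums and differences.** Take $Z_U=G$, and introduce negated copies through $z+z'=0$.
- **$z'=\Lambda z$, for a diagonal $\Lambda$ with entries $0,\pm1$.** Split $z$ into three parts with prescribed supports.
- **$\hat z'=\Lambda\hat z$, for a diagonal $\Lambda$ with entries $\pm1$.** Require the transform of $z'-z$ to vanish where $\Lambda=1$, and that of $z'+z$ to vanish where $\Lambda=-1$.

The next lemma keeps $D$ bounded while the chain visits almost all of $G$.

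**Lemma 3.** There are distinct points $\pi_0,\dots,\pi_L$ of $G$, with $L=(Q-1)^2-1$, such that the shift

$$(\Sigma z)(\pi_l)=z(\pi_{l+1})\quad(l<L),\qquad\Sigma z=0\ \text{ elsewhere},$$

is obtained from a number of these relations that does not depend on $Q$. ⋄

**Proof:** Identify $G$ with $\mathbb F_Q^2$, and let $\operatorname{tr}$ be the trace to $\mathbb F_2$. For $k\in\{1,2\}$ and $\alpha\in\mathbb F_Q^*$, put

$$\theta(i)=(-1)^{\operatorname{tr}(\alpha i_1^ki_2)},\qquad B_{k,\alpha}(i,i')=\operatorname{tr}\big(\alpha(i_1^ki_2'+i_1'^{\,k}i_2)\big).$$

The map $i_1\mapsto i_1^k$ is an additive bijection. So $B_{k,\alpha}$ is a nondegenerate symmetric bilinear form over $\mathbb F_2$, and

$$\theta(i)\,\theta(i+i')\,\theta(i')=(-1)^{B_{k,\alpha}(i,i')}.$$

The operator $\mathcal F_{k,\alpha}$ with kernel $Q^{-1}(-1)^{B_{k,\alpha}}$ is thus a symmetric orthogonal matrix, and hence an involution. It factors as multiplication by $\theta$, convolution with $\theta/Q$, and multiplication by $\theta$.

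The convolution is then orthogonal too, so its real multiplier $\hat\theta/Q$ has entries $\pm1$. Thus $\mathcal F_{k,\alpha}$ takes three of our relations.

Let $\omega$ generate $\mathbb F_Q^*$, and put $\mathcal R_k(i)=(\omega i_1,\omega^ki_2)$. Since $B_{k,1}(i,\mathcal R_ki')=B_{k,\omega^k}(i,i')$, one has

$$z\circ\mathcal R_k=\mathcal F_{k,\omega^k}\,\mathcal F_{k,1}\,z.$$

The map $(e,e')\mapsto(\omega^{e+e'},\omega^{e+2e'})$ is a bijection from $\mathbb Z_{Q-1}^2$ onto $(\mathbb F_Q^*)^2$. In these coordinates, $\mathcal R_1$ increments $e$ and $\mathcal R_2$ increments $e'$.

Traverse each row by $Q-2$ applications of $\mathcal R_1$, and pass to the next row by $\mathcal R_2$. This defines the points $\pi_l$. Then

$$\Sigma z=\Lambda_1(z\circ\mathcal R_1)+\Lambda_2(z\circ\mathcal R_2)$$

for two diagonal $0/1$ matrices $\Lambda_1,\Lambda_2$. ⋄

**Proof of Theorem 3:** Take two unknowns $u,w$ supported on the points $\pi_l$, and write $u_l,w_l$ for their values. Impose

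$$w_0=1,\qquad2w_{l+1}=w_l\ \ (l<L),\qquad u_0=t,\qquad\Sigma u\le u,\qquad\Sigma u\le w-u.$$

The inequalities are expressed by nonnegative slack vectors. By Lemma 3, this is a system with an absolute number $D$ of unknowns.

For $0\le t\le1$, lexicographic maximization of $(u_1,\dots,u_L)$ gives

$$u_{l+1}=\min(u_l,\ 2^{-l}-u_l).$$

This solution has $0\le u\le w$ and $\|w\|_2\le2$. All its unknowns therefore satisfy $\sum_\nu\|z_\nu\|_2\le C$, for an absolute $C$. By Lemma 2, the same values $u_l$ are obtained by maximizing lexicographically over $P_0(\kappa+4t)$.

Now $2^lu_l$ is the $l$-th iterate of the tent map $t\mapsto2\min(t,1-t)$. The numbers $u_l-2^{-l-1}$, for $0\le l<L$, thus realize all $2^L$ sign patterns. Lemma 1 gives a signal with at least $2^L/(L+1)-1$ segments in dimension $RQ^2$. This is exponential in the dimension.

To change the dimension, let $k\le n$ and write $W_n=W_k\otimes W_{n/k}$. Given $b'=W_kx'$, put $b=b'\otimes\mathbf 1$. Then $b=W_nx_o$, where $x_o$ is $x'$ padded with zeros.

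Averaging a signal over its second index fixes $b$ and does not increase the $\ell_1$- or $\ell_\infty$-norm. Its effect on the coefficients is to erase those outside the $k$ selected atoms. Hence every optimum uses only these atoms, and

$$E_b(\rho)=E_{b'}(k\rho/n).$$

The dimensions $RQ^2$ have ratio four. This embedding therefore gives, for every large power of two $k$, a signal $b'$ with $S(W_k,b')\ge2^{ck}$. Perturb it so that $x'$ has no zero entry, and embed it in dimension $n$. Properties 2 and 3 follow.

Finally, average any minimizer $\delta$ in (3) over its second index. The result is still a minimizer, and it satisfies $\bar{\bar A}_o^T\delta=0$. This proves property 1. ⋄

### 4.4 Relations to previous works

Exponentially long paths are classical in parametric linear programming [6, 7]. They were obtained for support vector machines by Gärtner, Jaggi and Maria [8], and for (1) by Mairal and Yu [9], whose example is the closest predecessor of our lower bounds. A version with polynomial bit size appears in [10]. Tillmann [11] showed that general linear programs reduce to basis pursuit. In all these results, the matrix is part of the construction.

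For (1), long paths are excluded by small coherence and sparsity [12], and are unlikely after a random perturbation of a full-column-rank matrix [13]. Theorem 3 shows that the first guarantee has no polynomial counterpart for (2), even at coherence zero. Later work on non-smooth residual norms treats support stability [14] and path-following under an $\ell_\infty$ constraint [15]. We know of no earlier estimate of the length of the path of (2) in a wavelet or Walsh basis.

Several of our tools are borrowed. Repeated folding by linear inequalities goes back to [7, 16]. Rounding through a vertex is the device of Beck and Fiala [17], and vectors of minimal support are the elementary vectors of Rockafellar [18]. The functions $f$ and $\theta$ of Section 4 are bent functions [19]. That Walsh transforms and quadratic signs generate linear permutations is familiar from the real Clifford group [20].

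## 5. CONCLUDING REMARKS

Orthonormality makes criterion (1) trivial, but it does not keep the path of criterion (2) short. The trade-off curve has polynomially many segments for the Haar basis. It can have superpolynomially many for every continuous wavelet at sufficient depth, and exponentially many for the Walsh basis. In the latter, sparsity and the recovery condition do not remove the difficulty.

These are worst-case statements. Our constants $c$ are very small and our signals have a large dynamic range, so the results do not describe typical images. For continuous wavelets at full depth, we have not closed the gap between $2^{cn^{2/3}}$ and $16^n$. The exact order for the Haar basis and the case of the discrete cosine basis also remain open.
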